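\documentclass{article}
\usepackage[a4paper, total={5.5in, 8in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\vx}{\bm{x}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vu}{\bm{u}}
\newcommand{\mB}{\bm{B}}
\newcommand{\mC}{\bm{C}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mN}{\bm{N}}
\newcommand{\gI}{\mathcal{I}}
\newcommand{\sI}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

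\title{A short convergence proof for the\\ Primal-Dual Damping algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zuo, Osher and Li that the primal-dual damping algorithm converges linearly for strongly convex functions. We first note that, with their parameters, the extrapolated dual variable is a fixed convex combination of the dual variable and the gradient. We then obtain the decay of the Lyapunov functional from one polarization identity and Taylor's formula, with no diagonalization and no estimates of block matrices. Under the original hypotheses and stepsize, the guaranteed relative decrease per iteration is four times the original one.
\end{abstract}

\section{Introduction}
Many first-order optimization methods carry an auxiliary variable next to the state. Examples are the heavy ball method \citep{polyak} and methods with Hessian-driven damping \citep{attouch}. \citet{zol} derived such a method from the primal-dual hybrid gradient (PDHG) algorithm of \citet{cp}, and named it primal-dual damping (PDD).

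To minimize a strongly convex function $f:\RR^d\to\RR$, they apply a linearized, preconditioned PDHG step to
\[
\inf_{\vx\in\RR^d}\sup_{\vp\in\RR^d}\quad \la\nabla f(\vx),\vp\ra-\frac{\varepsilon}{2}\|\vp\|^2\,.
\]
The resulting iteration is
\begin{subequations}\label{eq:pdd}
\begin{align}
\vp^{n+1}&=\vp^n+\sigma A\big(\nabla f(\vx^n)-\varepsilon\vp^{n+1}\big)\,,\label{eq:pdd_a}\\
\tilde{\vp}^{n+1}&=\vp^{n+1}+\omega(\vp^{n+1}-\vp^n)\,,\label{eq:pdd_b}\\
\vx^{n+1}&=\vx^n-\tau\mC(\vx^n)\tilde{\vp}^{n+1}\,.\label{eq:pdd_c}
\end{align}
\end{subequations}
Here $\tau,\sigma,A,\varepsilon,\omega$ are positive numbers, and $\mC(\vx)=\mB(\vx)\nabla^2f(\vx)$ for a symmetric positive definite preconditioner $\mB(\vx)$. Vectors carry the Euclidean norm and matrices the operator norm.

The main result of \citet{zol} is the linear convergence of \eqref{eq:pdd}, announced as their Theorem 1.1 and made precise as their Theorem 3.10. We reprove it in the following form.

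\begin{theorem}[Informal]\label{thm:informal}
Suppose that $f$ is strongly convex and $\mathcal{C}^4$, with minimizer $\vx^*$, and that $\mu\sI\preceq\nabla^2f(\vx)\mC(\vx)\preceq L\sI$ for all $\vx$, where $\mu>0$. Choose the parameters as in \eqref{eq:parameters}. For each initial point and all sufficiently small $\tau$, we have $(\vx^n,\vp^n)\to(\vx^*,0)$ and
\[
\|\vp^n\|^2+\|\nabla f(\vx^n)\|^2\leq\big(\|\vp^0\|^2+\|\nabla f(\vx^0)\|^2\big)\Big(1-\frac{\mu\tau}{2}\Big)^n .
\]
\end{theorem}

Theorem \ref{thm:main} gives an explicit range of stepsizes and contains their Theorem 3.10. Proposition \ref{prop:any} treats arbitrary initial points without global bounds on higher derivatives.

The original proof has five parts: a lemma on simultaneously diagonalizable matrices (Lemma A.1), an optimization over eigenvalues in continuous time (Theorem 3.3), its adaptation to a block matrix in discrete time (Corollary 3.8), norm bounds for products of block matrices (Corollary 3.9), and a third-order Taylor expansion with induction (Theorem 3.6). We keep the Lyapunov functional and the idea of the last part, both due to \citet{zol}. The first three parts are replaced by the polarization in Lemma \ref{lem:decay}. The fourth is replaced by the fact that a convex combination of two vectors is no longer than the longer one. We use no result of their paper.

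The closest later work we know is that of \citet{lzol}, who study a similar iteration for implicit schemes of reaction-diffusion equations, under different hypotheses. They too expand the extrapolated variable in terms of the dual variable and the residual. Their decay rate for the flow (Lemma 2 there) is again spectral: it is the minimum, over an interval, of an eigenvalue of a $2\times2$ matrix. Stepping along a weighted average of gradient and momentum is the quasi-hyperbolic momentum method of \citet{qhm}. An inequality like that of Lemma \ref{lem:decay} is a strong Lyapunov condition in the sense of \citet{chenluo}. Treating a cross term by a three-point identity is a standard device. For instance, \citet[Lemma 3.1]{chenwei} combine it with a change of variable for a different primal-dual flow. Our contribution is to see that polarizing between the gradient and the extrapolated variable gives exactly the cancellation that PDD needs.

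Section \ref{sec:algorithm} rewrites the iteration, Section \ref{sec:lyapunov} proves convergence, and Section \ref{sec:discussion} comments on the parameters.

\section{The primal-dual damping algorithm}\label{sec:algorithm}
This section recalls the parameters of the convergence theorem. It then shows that they turn \eqref{eq:pdd} into a forward Euler step for a vector field that does not depend on $\tau$.

\subsection{Review of the parameters}
Fix $0<\mu\leq L$ and $0<\tau<1/\mu$, and write $\gamma=\sigma\omega$. As in \citet[Theorem 3.10]{zol}, we always take
\begin{equation}\label{eq:parameters}
\sigma=\tau\,,\qquad\varepsilon=1\,,\qquad\gamma=\frac1\mu-\tau\,,\qquad A=\frac{\mu+L}{2+(\mu+L)\gamma}\,.
\end{equation}

\subsection{PDD as an Euler step}
Put $\theta=\frac{\mu+L}{3\mu+L}\in(0,1)$. To a point $(\vx,\vp)$ we attach the vectors
\[
\vg=\nabla f(\vx)\,,\qquad\vq=\theta\vg+(1-\theta)\vp\,,\qquad\vv=\mu\theta(\vg-\vp)\,.
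\]
Thus $\vq$ cuts the segment from $\vp$ to $\vg$ into the two pieces
\begin{equation}\label{eq:segment}
\vq-\vp=\frac{\vv}{\mu}\,,\qquad\vg-\vq=\frac{2\vv}{\mu+L}\,.
\end{equation}
Define the vector field
\begin{equation}\label{eq:field}
\vw(\vx,\vp)=\begin{pmatrix}-\mC(\vx)\vq\\ \vv\end{pmatrix}=-\mN(\vx)\begin{pmatrix}\vg\\ \vp\end{pmatrix},
\qquad
\mN=\begin{pmatrix}\theta\mC&(1-\theta)\mC\\-\mu\theta\,\sI&\mu\theta\,\sI\end{pmatrix}.
\end{equation}

\begin{proposition}\label{prop:euler}
The iterates satisfy $(\vx^{n+1},\vp^{n+1})=(\vx^n,\vp^n)+\tau\vw(\vx^n,\vp^n)$.
\end{proposition}
\begin{proof}
Evaluate $\vg,\vq,\vv$ at $(\vx^n,\vp^n)$. By \eqref{eq:parameters}, $\frac1A+\tau=\frac{2}{\mu+L}+\frac1\mu=\frac{1}{\mu\theta}$. Update \eqref{eq:pdd_a} reads $(\frac1A+\tau)(\vp^{n+1}-\vp^n)=\tau(\vg-\vp^n)$, so $\vp^{n+1}=\vp^n+\tau\vv$. Then \eqref{eq:pdd_b} gives $\tilde{\vp}^{n+1}=\vp^n+(\tau+\gamma)\vv=\vq$, and \eqref{eq:pdd_c} finishes the proof.
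\end{proof}

Since $\frac{A}{1+\tau A}=\mu\theta$ and $\tau+\gamma=\frac1\mu$, our $\mN$ equals the matrix $\mN$ in Eq.~(3.10) of \citet{zol}. We record it only because their condition on the initial point refers to it.

\section{Lyapunov Analysis}\label{sec:lyapunov}
Throughout, $f$ is $\mathcal{C}^4$ and $\nabla^2f\succeq m\sI$ for some $m>0$. We use the Lyapunov functional
\[
\gI(\vx,\vp)=\frac12\|\nabla f(\vx)\|^2+\frac12\|\vp\|^2\,,\qquad\gI_n=\gI(\vx^n,\vp^n)\,.
\]
Strong convexity gives
\begin{equation}\label{eq:coercive}
m^2\|\vx-\vx^*\|^2+\|\vp\|^2\leq2\gI(\vx,\vp)\,,
\end{equation}
so $\gI_n\to0$ implies $(\vx^n,\vp^n)\to(\vx^*,0)$. Because $0<\theta<1$, we also have
\begin{equation}\label{eq:sizes}
\|\vq\|^2\leq\max\{\|\vg\|^2,\|\vp\|^2\}\leq2\gI\,,\qquad\|\vv\|^2\leq\mu^2\|\vg-\vp\|^2\leq4\mu^2\gI\,.
\end{equation}
The two assumptions below are those of \citet{zol}, except that we do not require $\mu\leq1$.

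\begin{assumption}\label{as:muL}
For every $\vx$, the symmetric matrix $\mC_0(\vx)=\nabla^2f(\vx)\mB(\vx)\nabla^2f(\vx)$ satisfies $\mu\sI\preceq\mC_0(\vx)\preceq L\sI$.
\end{assumption}

\begin{assumption}\label{as:Lprime}
For some $L'>0$ and every $\vx$,
\[
\mC(\vx)^T\big(\nabla^3f(\vx)\nabla f(\vx)+(\nabla^2f(\vx))^2\big)\mC(\vx)\preceq L'\sI\,.
\]
\end{assumption}
The middle factor here is the Hessian $\nabla^2_{\vx}\gI$.

\subsection{Continuous time Lyapunov analysis}
We begin with the derivative of $\gI$ along $\vw$.

\begin{lemma}\label{lem:decay}
Under Assumption \ref{as:muL}, $\la\nabla\gI,\vw\ra\leq-\mu\gI$ at every point $(\vx,\vp)$.
\end{lemma}
\begin{proof}
We have $\la\nabla\gI,\vw\ra=\la\vp,\vv\ra-\la\vg,\mC_0\vq\ra$. Polarize, and insert \eqref{eq:segment}:
\begin{align*}
2\la\vg,\mC_0\vq\ra&=\la\vg,\mC_0\vg\ra+\la\vq,\mC_0\vq\ra-\la\vg-\vq,\mC_0(\vg-\vq)\ra\\
&\geq\mu\|\vg\|^2+\mu\Big\|\vp+\frac{\vv}{\mu}\Big\|^2-\frac{4L}{(\mu+L)^2}\|\vv\|^2\\
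&=2\mu\gI+2\la\vp,\vv\ra+\Big(\frac1\mu-\frac{4L}{(\mu+L)^2}\Big)\|\vv\|^2\,.
\end{align*}
The last term is nonnegative, since $4\mu L\leq(\mu+L)^2$.
\end{proof}

\begin{remark}
The flow of $\vw$ is the PDD dynamics of \citet{zol} with $\gamma=1/\mu$, $\varepsilon=1$ and $A=\mu\theta$. Along its solutions the lemma gives $\gI(t)\leq e^{-\mu t}\gI(0)$, which is the last assertion of their Theorem 3.3. The computation is valid for any vectors $\vg,\vp$. In their notation it therefore shows $\mH\succeq\frac\mu2\sI$, where their Corollary 3.8 has $\frac\mu4$. Equality holds in the lemma when $\vp=\vg$ and $\mC_0\vg=\mu\vg$.
\end{remark}

\subsection{Discrete time Lyapunov analysis}
It remains to control the error of one Euler step. Let
\[
D_0=\sup\big\{\nabla^3\gI(\vx,\vp)[\vu,\vu,\vu]\;:\;(\vx,\vp)\in\RR^{2d},\ \vu\in\RR^{2d},\ \|\vu\|=1\big\}\,.
\]

\begin{theorem}[Quantitative form of Theorem \ref{thm:informal}]\label{thm:main}
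Let Assumptions \ref{as:muL} and \ref{as:Lprime} hold, and take the parameters \eqref{eq:parameters}. Suppose that, for some $\delta>0$,
\begin{equation}\label{eq:initial}
\tau D_0\|\mN(\vx)\|^3\,\gI_0^{1/2}\leq\delta\qquad\text{for all }\vx\,.
\end{equation}
If $0<\tau\leq\mu/K$, where $K=2L'+4\mu^2+\delta$, then
\begin{equation}\label{eq:rate}
\gI_n\leq\gI_0\Big(1-\frac{\mu\tau}{2}\Big)^n\qquad\text{for all }n\geq0\,.
\end{equation}
In particular, if $\mu\leq1$ and $\tau=\frac14\,\frac{\mu}{\delta+36\max\{L',1\}}$, then
\begin{equation}\label{eq:original}
\gI_n\leq\gI_0\Big(1-\frac{\mu^2/8}{\delta+36\max\{L',1\}}\Big)^n .
\end{equation}
\end{theorem}

Theorem 3.10 of \citet{zol} has the hypotheses of \eqref{eq:original}, and the weaker conclusion with $\mu^2/32$ in place of $\mu^2/8$.

\begin{proof}
If $\gI_0=0$ the iterates do not move, so assume $\gI_0>0$. Suppose that $\gI_n\leq\gI_0$, as is true for $n=0$. Evaluate $\vq,\vv,\vw,\mC,\mN$ at $(\vx^n,\vp^n)$ and set $\psi(t)=\gI\big((\vx^n,\vp^n)+t\vw\big)$. This function is $\mathcal{C}^3$, with $\psi(0)=\gI_n$, and $\psi(\tau)=\gI_{n+1}$ by Proposition \ref{prop:euler}. For every $t$,
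\begin{align*}
\psi'(0)&=\la\nabla\gI,\vw\ra\leq-\mu\gI_n\,,\\
\psi''(0)&=\la\mC\vq,(\nabla^2_{\vx}\gI)\mC\vq\ra+\|\vv\|^2\leq L'\|\vq\|^2+\|\vv\|^2\leq(2L'+4\mu^2)\gI_n\,,\\
\tau\psi'''(t)&\leq\tau D_0\|\vw\|^3\leq\tau D_0\|\mN\|^3(2\gI_n)^{3/2}\leq3\delta\gI_n\,.
\end{align*}
The first line is Lemma \ref{lem:decay}. The second uses Assumption \ref{as:Lprime} and \eqref{eq:sizes}. The third uses \eqref{eq:field}, \eqref{eq:initial}, $\gI_n\leq\gI_0$ and $2^{3/2}<3$. Taylor's formula with Lagrange remainder now yields
\begin{equation}\label{eq:step}
\gI_{n+1}\leq\Big(1-\mu\tau+\frac{K\tau^2}{2}\Big)\gI_n\leq\Big(1-\frac{\mu\tau}{2}\Big)\gI_n\,.
\end{equation}
Hence $\gI_{n+1}\leq\gI_0$, and \eqref{eq:rate} follows by induction. If $\mu\leq1$, then $K\leq\delta+36\max\{L',1\}$. The stepsize in \eqref{eq:original} is therefore admissible, and substituting it in \eqref{eq:rate} gives \eqref{eq:original}.
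\end{proof}

When $D_0$ is infinite, condition \eqref{eq:initial} excludes every initial point but the solution. If no explicit stepsize is wanted, both this condition and Assumption \ref{as:Lprime} can be dropped. This completes the proof of Theorem \ref{thm:informal}.

\begin{proposition}\label{prop:any}
Let Assumption \ref{as:muL} hold, and take the parameters \eqref{eq:parameters}. For every $(\vx^0,\vp^0)$ there is $K>0$ such that \eqref{eq:rate} holds whenever $0<\tau\leq\mu/K$.
\end{proposition}
\begin{proof}
Since $\mC=(\nabla^2f)^{-1}\mC_0$, we have $\|\mC\|\leq L/m$. By \eqref{eq:sizes}, $\|\vw\|^2\leq c\,\gI$ with $c=2L^2/m^2+4\mu^2$. Together with \eqref{eq:coercive}, this shows that the points $(\vx,\vp)+t\vw(\vx,\vp)$ with $\gI(\vx,\vp)\leq\gI_0$ and $0\leq t\leq1/\mu$ lie in one closed ball, independent of $\tau$. Choose $\Lambda\geq1$ with $\nabla^2\gI\preceq\Lambda\sI$ on this ball, and let $K=c\Lambda$. Then $\mu/K<1/\mu$. If $\gI_n\leq\gI_0$, the function $\psi$ of the previous proof satisfies $\psi'(0)\leq-\mu\gI_n$ and $\psi''\leq K\gI_n$ on $[0,\tau]$. This gives \eqref{eq:step}, and the same induction applies.
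\end{proof}

\section{Discussion}\label{sec:discussion}
The proof shows what each parameter in \eqref{eq:parameters} does. The choice $\tau+\gamma=1/\mu$ makes the cross term in $\mu\|\vq\|^2$ cancel the contribution $\la\vp,\vv\ra$ of the dual update. The choice of $A$ keeps $\vq$ close enough to $\vg$ that $L\|\vg-\vq\|^2\leq\mu\|\vq-\vp\|^2$. The preconditioner is only evaluated at the current iterate, so it need not be continuous. Like the original theorem, the result concerns strongly convex functions and one family of parameters, and it does not establish an accelerated rate.

\end{document}
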